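# Amplifiers and suppressors of selection under $q$-deformed evolutionary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a connected, undirected and unweighted graph with $N$ nodes can raise or lower the fixation probability of a randomly placed mutant under $q$-deformed imitation. For $q>1$ we treat $2\times2$ games in which the mutant's payoff advantage does not decrease with its frequency, including constant selection. Fixation on the complete graph is then exponentially unlikely in $N$. We prove that for a small advantage $s$ and $N\ge s^{-2}$ the largest fixation probability over all graphs is nevertheless of exact order $1/\ln(1/s)$. This order is reached on planar graphs for which conventional imitation with constant selection gives only $O(s)$. For $q<1$ and constant selection of fixed strength, the smallest fixation probability is of order $1/N$ and the complete graph is asymptotically optimal. Other graphs then give fixation in polynomial time with probability tending to one.

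## I. Introduction

Lieberman, Hauert and Nowak observed that the structure of a population can change the fate of a beneficial mutant [1]. Graphs which make fixation more likely than in a well-mixed population are called amplifiers of selection, and those which make it less likely are suppressors. For birth-death updating there are families of graphs on which any advantageous mutant fixates with probability tending to one [2–4].

Much less is possible when an individual is chosen first and then copies a neighbour. Most small random graphs suppress selection under death-birth updating [5]. Amplifiers exist [6,7], but no graph raises the fixation probability of a mutant of fitness $r$ above $r/(r+1)$ [8]. Without selection, all of these processes reduce to linear voter models.

Imitation need not be linear. In the $q$-voter model [9] an individual responds to the $q$-th power of the fraction of dissenting neighbours, so that $q>1$ describes conformity. Kitching and Galla combined this rule with payoffs [10]. They calculated fixation probabilities on the complete graph (see also [11]) and treated other graphs in the pair approximation. They closed by asking how the deformation affects amplifiers and suppressors. There are rigorous results for the $q$-voter model on lattices with $q$ near one [12,13], but we know of none on this question.

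In this paper we find the best and the worst that a graph can do. One might expect conformity to leave no room for amplification, since it penalises rare types. Indeed we show that without selection it never helps a randomly placed mutant, on any graph. Yet it allows a sparse graph to turn an advantage $s$ into a fixation probability of order $1/\ln(1/s)$, and no graph does better. The mechanism is a ratchet: for every $q\neq1$ there are undirected graphs along which types travel in a preferred direction.

Sec. II defines the model and Sec. III gives two bounds valid on all graphs. Sec. IV contains the main result and the construction behind it. Sec. V treats $q<1$, and Sec. VI discusses what remains open. All proofs are in the Supplemental Material (SM).

## II. Model definitions

### A. Payoffs and rates

Throughout, a graph is connected, undirected and simple, with $N\ge2$ nodes. Node $x$ has degree $d_x$ and is of type $A$ (mutant) or $B$ (resident).

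We use the dynamics on graphs defined in [10]. If a fraction $p$ of a node's neighbours are of type $A$, playing $A$ rather than $B$ changes its payoff by $up+v$. We write
$$s=v+u/2$$
for this advantage in an evenly split neighbourhood. A node with a fraction $p$ of neighbours of the *opposite* type then switches at rate $f_+(p)$ if it is of type $B$, and at rate $f_-(p)$ if it is of type $A$, where
$$f_\pm(p)=p^q\,g\big(u(p-\tfrac12)\pm s\big),\qquad g(z)=\frac1{1+e^{-z}} .\tag{1}$$

We assume $q>0$, $u\ge0$ and $s\ge0$. The case $u=0$ is constant selection with relative fitness $r=e^s$. In a co-ordination game, $s>0$ means that $A$ is risk dominant. For $s=0$ the types are interchangeable, and we write $f$ for the common rate.

### B. Fixation probability

Let $\phi_x$ be the probability that a single mutant at $x$ takes over the graph $G$, and put
$$\phi(G)=\frac1N\sum_x\phi_x .$$
We write $\phi_{\max}$ and $\phi_{\min}$ for the extremes of $\phi(G)$ over all graphs with $N$ nodes.

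## III. Two bounds for general graphs

### A. No selection

**Theorem 1.** *Let $s=0$. If $q\ge1$ and $u\ge0$, every graph has $\phi(G)\le1/N$. If $q\le1$ and $u=0$, every graph has $\phi(G)\ge1/N$.*

For linear dynamics the classical value $1/N$ follows from giving each node its own colour, since exactly one colour wins. For $q\neq1$ the $N$ mutant lineages no longer partition the graph. For $q>1$ they can still be coupled so that they never overlap (SM, Sec. S2).

### B. The case $q=1$

The following benchmark is a rigorous one-sided version of the approximate formula of Antal, Redner and Sood [14].

**Proposition 2.** *Let $q=1$, $u=0$ and $s>0$. A graph of mean degree $\mu$ has $\phi(G)\le\mu s/(1-e^{-\mu sN})$.*

Under linear imitation, a large sparse graph therefore amplifies weak selection by at most a bounded factor.

## IV. The case $q>1$

### A. The best and the worst graphs

**Theorem 3.** *Let $q>1$ and $u\ge0$. There are positive constants $c,C,s_0$, depending only on $q$ and $u$, with the following properties.*

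*(a) For $0<s\le s_0$ and $N\ge s^{-2}$,*
$$\frac{c}{\ln(1/s)}\le\phi_{\max}\le\frac{C}{\ln(1/s)},\qquad e^{-CN}\le\phi_{\min}\le e^{-cN}.\tag{2}$$

*(b) There is a sequence of graphs $G_N$, not depending on $s$, such that for $N^{-1/4}\le s\le s_0$,*
$$\phi(G_N)\ge\frac{c}{\ln(1/s)\,[\ln\ln(1/s)]^2}.\tag{3}$$

*The lower bounds on $\phi_{\max}$ and $\phi(G_N)$ are realised by planar graphs of mean degree at most four. They remain true if only fixation within time $N^C$ is counted.*

By Proposition 2, the same graphs have $\phi\le5s$ when $q=1$ and $u=0$. Conformity thus raises their fixation probability by an unbounded factor as $s\to0$, while it lowers that of the complete graph to $e^{-cN}$ or less.

The logarithm has a simple origin. A lineage does not feel an advantage $s$ until it has lived for a time polynomial in $1/s$. On any graph, surviving that long typically requires of order $\ln(1/s)$ nodes. Since the $N$ possible lineages can be kept disjoint, only a fraction of order $1/\ln(1/s)$ of them can be so large. This is made precise in the SM, Sec. S3.

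### B. Ratchets

A *hub* is a node with $D$ pendant leaves. A *link* between hubs $x$ and $z$ consists of $m$ *relays*. Each relay is adjacent to $z$, and is joined to $x$ through $W$ private *connectors* of degree two. Neighbours of a hub which are neither its leaves nor part of the link are its *outer* neighbours.

Suppose the two hubs disagree. For large $W$ the relays mostly follow $x$. They therefore act on $z$ together, with a strength of order $m^q$. They defect to the type of $z$ only rarely and one at a time, so their effects on $x$ add up to order $m$. We call $x$ the *upper* hub if $q>1$, and $z$ the upper hub if $q<1$.

**Proposition 4.** *Fix $q\ne1$, $u\ge0$ and $s\ge0$. There are $m,W,D$ and a time $\tau\ge1$ such that the following holds whenever each hub has at most $mW$ outer neighbours. Let the upper hub and its leaves start with the same type, and hold its outer neighbours at that type. Then, whatever the other nodes do, with probability at least $3/4$ this type occupies the link, the lower hub and its leaves at some moment before time $\tau$ and before the upper hub switches.*

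A *chain* of length $n$ is a sequence of $n$ hubs joined by links, all pointing downhill. Either type runs down a chain in linear time, but needs a time exponential in $n$ to climb it.

### C. The amplifier

Fix a small scale $\sigma$, and put $\ell=\ln(1/\sigma)$ and
$$M=\lceil1/\sigma\rceil,\qquad n_i=\lceil K_i\ell\rceil\quad(i=1,2,3),\qquad L=\lceil K_4\ell/\sigma\rceil .$$
The constants $K_1,\dots,K_4$ are chosen in the SM, Sec. S6. A *block* has an entrance node and an exit node, joined by $M$ parallel *strands* of the form
$$\text{entrance}\ \xrightarrow{\ \ n_2\ \ }\ \ \xleftarrow{\ \ n_1\ \ }\ \text{peak}\ \xrightarrow{\ \ n_2\ \ }\ \text{exit}.$$
Each arrow is a chain of the indicated length, pointing downhill. The peak is a single node, and consecutive pieces are joined by single edges. A *unit* $U(\sigma)$ consists of a downhill chain of length $n_3$, then a block, then a plain path of $L$ nodes.

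A mutant arising at a peak has a constant chance of occupying both slopes. It is then protected for long enough to seed the plain path many times. The path is the only place where we use selection: once it is of type $A$, residents can hardly push through it. Peaks make up a fraction of order $1/\ell$ of the nodes, which gives the order in Eq. (2).

The amplifier is a ring of such units. The idea of feeding many reservoirs into one filtering path comes from the directed superstars of [1,2].

## V. The case $q<1$

**Theorem 5.** *Fix $0<q<1$, $u=0$ and $s>0$.*

*(a) There is a constant $C=C(q,s)$ such that $1/N\le\phi_{\min}\le C/N$.*

*(b) As $N\to\infty$, $1-\phi_{\max}\sim e^{-s}N^{q-1}$. The complete graph has the same asymptotics.*

*(c) There is a sequence of graphs, depending only on $q$, on which the mutant fixates within time $N^3$ with probability tending to one.*

The complete graph thus changes role at $q=1$. For $q>1$ it is among the worst graphs, up to the constant in the exponent, and for $q<1$ it is asymptotically the best. There, however, the population must first escape from a stable co-existence state [10]. The graphs in (c) confine co-existence to small blocks. The suppressor in (a) is essentially a single chain.

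## VI. Discussion

We have found the extremes of the fixation probability on both sides of $q=1$, to the precision stated in Theorems 3 and 5. On an undirected graph, neutral linear imitation conserves the degree-weighted number of mutants on average. Any deformation removes this constraint, and an undirected graph can then behave as if it were directed.

Our constants are not optimised, and the ratchets grow as $q\to1$. We do not treat weighted graphs or games with $u<0$. It is also open whether the double logarithm in Eq. (3) can be removed, and whether regular graphs can reach the order in Eq. (2).

---

# Supplemental Material

## S1. Conventions

The rates in Eq. (1) are non-decreasing in $p$ and satisfy
$$c_0p^q\le f_-\le f\le f_+\le p^q,\qquad|f_\pm-f|\le(e^s-1)f,\qquad f_+(\tfrac12)=e^sf_-(\tfrac12),\tag{S1}$$
with $c_0=g(-u/2-s)$. The constants $c,C$ may change from line to line. They depend on $q$ and $u$, and also on $s$ in the proofs of Proposition 4 and Theorem 5.

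We use the standard graphical construction [15]. Every node has a birth clock and a death clock of rate one, and every ring carries an independent uniform mark in $[0,1]$. At a birth ring the node becomes $A$ if the mark is below $f_+$ of its fraction of $A$ neighbours. Death rings act in the same way with $f_-$ and $B$.

This construction is *monotone*: turning nodes into $B$, or lowering $s$, can only shrink the set of mutants at all later times.

A *frozen* node ignores its clocks. The process with a node frozen at $A$ is independent of that node's clocks. It agrees with the true process from the same initial state until the node has a death ring while it has a $B$ neighbour.

## S2. Proofs of Theorem 1 and Proposition 2

### S2.1. No selection, $q\ge1$

Here $f(p)/p$ is non-decreasing. Give every node its own colour, and allow nodes to become blank. At a given node let $p_i$ be the fraction of neighbours of colour $i$.

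The node adopts each colour $i$ other than its own at rate $f(p_i)$. If it has colour $a$, it also becomes blank at rate
$$f(1-p_a)-\sum_{i\ne a}f(p_i).$$
This is non-negative because $\sum_{i\neq a}p_i\le1-p_a$ and $f(p)/p$ is non-decreasing.

The nodes of any one colour follow exactly the dynamics with $s=0$. Different colours are disjoint, so $\sum_x\phi_x\le1$. For the same reason, the set $S_t$ of mutants descending from a uniformly chosen node satisfies
$$\mathbb E|S_t|\le1\quad\text{for all }t.\tag{S2}$$

### S2.2. No selection, $q\le1$ and $u=0$

Now $f(p)/p$ is non-increasing. Let a node of colour $a$ adopt colour $i\ne a$ at rate
$$\frac{p_i}{1-p_a}f(1-p_a)\le f(p_i).$$
One colour eventually wins. Each colour loses nodes at the rate of the true dynamics and gains them at no greater rate. It is therefore dominated by the true mutant process, and $\sum_x\phi_x\ge1$. ∎

### S2.3. The case $q=1$, $u=0$

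Let $Y=\exp(-s\sum_{x\in S}d_x)$, where $S$ is the set of mutants. An edge from $x\in S$ to $y\notin S$ contributes
$$Y\Big[g(-s)\frac{e^{sd_x}-1}{d_x}-g(s)\frac{1-e^{-sd_y}}{d_y}\Big]$$
to the drift of $Y$. The bracket increases with both degrees and vanishes at $d_x=d_y=1$. Hence $Y$ is a submartingale, and optional stopping gives $\phi_x\le(1-e^{-sd_x})/(1-e^{-\mu sN})$. Averaging over $x$ proves Proposition 2. ∎

## S3. Limits on fixation for $q>1$

### S3.1. Small sets can die out

For a set $S$ of mutants put $R(S)=\sum_{y\notin S}p_y^q$, where $p_y$ is the fraction of neighbours of $y$ in $S$.

**Lemma S1.** *Let $q>1$, $s=0$ and $1\le n<N$. If $|S|\le n$ and $R(S)\le n$, the process started from $S$ dies out within time $2n$ with probability at least $e^{-Cn}$.*

*Proof.* Call a mutant *exposed* if it has a $B$ neighbour, and *hidden* otherwise. Under an auxiliary law $\mathbb Q$ there are no births, and every exposed mutant dies at rate one. The graph is connected, so the extinction time $\zeta$ has $\mathbb E_{\mathbb Q}\zeta\le n$.

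Let $j_x\ge1$ be the number of $B$ neighbours of $x$ when it dies. True death rates are at most one. The log-likelihood ratio of $\mathbb Q$ with respect to the true law, up to time $\zeta$, is therefore at most
$$\Lambda=\sum_{x\in S}\Big[q\ln\frac{d_x}{j_x}+\ln\frac1{c_0}\Big]+\int_0^\zeta R(S_t)\,dt .$$
We show that $\mathbb E_{\mathbb Q}\Lambda\le Cn$.

Once a node $y$ is of type $B$, all its mutant neighbours are exposed. From then on $p_y$ decreases, and its mean decays like $e^{-t}$. The mean of $\int p_y^q\,dt$ over this period is thus at most the initial value of $p_y^q$. The integral in $\Lambda$ has mean at most $R(S)+|S|\le2n$.

For the sum we distinguish two cases.

1. At least half the neighbours of $x$ are hidden just before it dies. All of these become exposed, and a node becomes exposed only once. The degrees of all such $x$ therefore sum to at most $2n$, and so do the terms $\ln(d_x/j_x)$.

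2. Otherwise there is a first time, before the death of $x$, at which $x$ is exposed and $k>d_x/2$ of its neighbours are exposed or of type $B$. This is a stopping time. After it, $x$ and those exposed neighbours die in uniformly random order. Hence $j_x$ stochastically dominates $\max(1,V)$ with $V$ uniform on $\{0,\dots,k\}$. The conditional mean of $\ln(d_x/j_x)$ is at most $\ln2+(k+\ln k)/(k+1)\le3$.

So $\mathbb E_{\mathbb Q}\Lambda\le Cn$. By Markov's inequality the event $\{\zeta\le2n,\ \Lambda\le4Cn\}$ has $\mathbb Q$-probability at least $1/4$. Its true probability is at least $e^{-4Cn}/4$. ∎

### S3.2. The upper bound on $\phi_{\max}$

First take $s=0$ and a uniformly placed mutant, and let $a(t)=\mathbb P(S_t\ne\emptyset)$. By Eq. (S2) the mean number of deaths up to time $T$ is at most $T$. Births exceed deaths by $|S_T|-1$, so their mean number is also at most $T$. In particular
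$$\int_0^T\mathbb ER(S_t)\,dt\le T/c_0.$$

Write $\theta=e^{-Cn}$ for the bound in Lemma S1. Together with Markov's inequality it gives
$$a(t)-a(t+2n)\ge\theta\Big[a(t)-\frac{1+\mathbb ER(S_t)}n\Big].$$
The integral of the left-hand side over $[0,T]$ is at most $2n$. Since $a$ is non-increasing,
$$a(T)\le\frac Cn+\frac{2n}{\theta T}.$$
With $T=n^2/\theta$ we obtain $a(T)\le C/n$.

Now run the process with advantage $s$ on the same clocks. By Eq. (S1), the two processes separate at a rate at most $e^s-1$ times the total rate of the first. Hence
$$\phi(G)\le a(T)+2(e^s-1)T .$$
Take $n=\lfloor c\ln(1/s)\rfloor<N$, with $c$ so small that $T\le s^{-1/2}$. This gives $\phi(G)\le C/\ln(1/s)$. ∎

### S3.3. The bounds on $\phi_{\min}$

Apply Lemma S1 to the residents, with $n=N-1$. It gives $\phi_x\ge e^{-CN}$ for $s=0$, and by monotonicity for all $s\geq0$.

On the complete graph the standard birth–death formula reads
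$$\frac1\phi=\sum_{k=0}^{N-1}\prod_{i=1}^k\gamma_i,\qquad\gamma_i=\frac{i\,f_-\big(\frac{N-i}{N-1}\big)}{(N-i)\,f_+\big(\frac i{N-1}\big)}\ge c_0\Big(\frac{N-i}i\Big)^{q-1}.\tag{S3}$$
For $q>1$ we have $\gamma_i\ge2$ whenever $i\le cN$. Hence $\phi\le e^{-cN}$ for large $N$. ∎

## S4. Proof of Proposition 4

In this section $c,C$ do not depend on $m,W,D$. These three parameters are taken large in that order.

### S4.1. One relay

Freeze $x$ and $z$ at opposite types. A relay and its connectors then form a finite irreducible Markov chain. Call it *clean* if all of its nodes agree with $x$, and let $K$ be the number of connectors which do not. We claim that in the stationary state
$$c\le\mathbb EK^q\le C,\qquad\mathbb P(\text{not clean})\le CW^{-q}\ln W.\tag{S4}$$

The clean state is left at a rate between $cW^{-q}$ and $W^{-q}$. An excursion away from it alternates between two kinds of spell.

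*The relay agrees with $z$.* Each connector has exactly one dissenting neighbour, so the connectors switch independently at rates in $[c,1]$. From any state, with probability at least $c$, there are at least $cW$ connectors of each type throughout the second unit of time, unless the spell has already ended. The relay then switches at a rate in $[c,1]$. The spell thus has mean length at most $C$, and its mean contribution to $\int K^q\,dt$ lies between $cW^q$ and $CW^q$.

*The relay agrees with $x$.* Now $K$ is a pure death process with rate at least $c_0$ per individual, and the relay switches at rate at most $[(K+1)/W]^q$. Run to zero, the death process takes a mean time at most $C\ln W$, and
$$\mathbb E\int(K+1)^q\,dt\le C\sum_{j=1}^W\frac{(j+1)^q}{j}\le CW^q .$$
By Jensen's inequality the spell ends in the clean state with probability at least $e^{-C}$.

An excursion therefore has a bounded mean number of spells. Its mean length is at most $C\ln W$, and its mean contribution to $\int K^q\,dt$ is of exact order $W^q$. The renewal–reward theorem gives Eq. (S4).

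### S4.2. The whole link

Let $J_x$ and $J_z$ count the dissenting neighbours of $x$ and $z$ within the link. With both hubs frozen the relays are independent, and $J_x=K_1+\dots+K_m$.

If only one $K_i$ is non-zero then $J_x^q=\sum_iK_i^q$, and in any case $J_x^q\le m^q\sum_iK_i^q$. If all relays are clean then $J_z=m$. For $W$ large given $m$, independence and Eq. (S4) therefore give
$$cm\le\mathbb EJ_x^q\le Cm,\qquad cm^q\le\mathbb EJ_z^q\le m^q .$$

Put $\mu_-=\min(m,m^q)$ and $\mu_+=\max(m,m^q)$. By ergodicity there is a time $t_0=t_0(m,W)$ such that, from any state of the link and for $t\ge t_0$,
$$\mathbb E\int_0^tJ_{\rm upper}^q\,dt'\le C\mu_-t,\qquad\mathbb E\int_0^tJ_{\rm lower}^q\,dt'\ge c\mu_+t.\tag{S5}$$

### S4.3. Releasing the hubs

Take $D\ge2mW$, so that both hubs have degree between $D$ and $2D$. Say the upper hub is of type $A$; the other case is identical. Freeze it, and by monotonicity hold the outer neighbours of the lower hub at $B$.

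The count $J_{\rm upper}$ is largest when the lower hub is frozen at $B$. By Eq. (S5), the upper hub would have switched before time $\tau\ge t_0$ with probability at most $C\mu_-\tau D^{-q}$.

While the lower hub is of type $B$, Eq. (S5) shows that for large $D$ it switches in each period of length $t_0$ with probability at least $c\mu_+t_0D^{-q}$. The mean waiting time is at most $CD^q/\mu_+$.

Once it has switched, freeze it for a time $C\ln D$. With probability tending to one as $D\to\infty$, its leaves and the link become entirely $A$ in this time. Its $B$ leaves form a pure death process, so the integral of its switching rate has mean at most
$$C\sum_{j=1}^D\frac{(j/D)^q}j+C\Big(\frac{mW}D\Big)^q\ln D\le C .$$
By Jensen's inequality, with probability at least $c$ the conversion is completed and the freezing had no effect. Otherwise we start again. The mean time to success is thus at most $C(D^q/\mu_++\ln D)$.

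Choose $\tau=D^q/\sqrt{\mu_-\mu_+}$. For large $D$, both ways of failing have probability at most $C\sqrt{\mu_-/\mu_+}=Cm^{-|q-1|/2}$. Their sum is below $1/4$ for large $m$. ∎

From now on $m,W,D,\tau$ are absorbed into the constants. For Theorem 3 we take their values at $s=0$. By monotonicity these work for type $A$ at every $s\ge0$.

## S5. Fronts

### S5.1. The front walk

A *stretch* is a part of the graph which meets the rest only at its two ends. It has nodes $z_0,\dots,z_X$, its *stations*, each of which separates what precedes it in the stretch from what follows. Leaves count as part of their hub.

Freeze $z_0$ at $A$. We say that $A$ has *reached* $z_i$ if everything from $z_0$ up to and including $z_i$ is of type $A$. This can only end with a switch of $z_i$, after which $A$ has still reached $z_{i-1}$.

A *step* from $z_i$, $i<X$, runs as follows. Turn everything beyond $z_i$ into $B$, and hold everything beyond $z_{i+1}$ at $B$. The step succeeds if $A$ reaches $z_{i+1}$ before $z_i$ switches and before a time limit expires. We then move to $z_{i+1}$. Otherwise we move to $z_{i-1}$, or remain at $z_0$ if $i=0$.

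At $z_X$ we wait until it switches or one unit of time has passed, and then move back. A wait lasting the full unit is called a *stay*.

This defines a birth–death walk which uses only the clocks of the stretch beyond $z_0$. By monotonicity, the process with $z_0$ frozen has always reached the current station of the walk. There are three elementary kinds of step.

- Down a link, the time limit is $\tau$ and the success probability is at least $3/4$.
- Between two nodes of a plain path there is no time limit. The mean duration is at most $C$, and the odds of failure are at most $e^{-s}$.
- Across any other edge, or up a link, the time limit is $\tau$. The success probability is at least $c\,d^{-q}$, where $d$ is the degree of $z_{i+1}$.

Consider a chain of length $n$ whose top hub is adjacent to $z_0$. A step cannot end before its time limit unless a clock of one of its two stations rings. The mean number of steps in a time $t\ge1$ is therefore at most $Ct$. The usual estimates for a biased walk give the following.

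**(W1)** From any station, a stay at $z_n$ is completed within time $Cn$ with probability at least $1-2^{-n}$.

**(W2)** From $z_i$, the walk hits $z_0$ before $z_n$ with probability at most $3^{-i}$. From $z_n$, it hits $z_0$ within time $t\ge1$ with probability at most $Ct\,3^{-n}$.

For a general stretch, let $\pi_i$ be the success probabilities and $\omega_i=(1-\pi_i)/\pi_i$ the odds of failure. The mean number of steps from $z_i$ to $z_{i+1}$ is $\sum_{j\le i}\pi_j^{-1}\prod_{j<k\le i}\omega_k$. This gives one more estimate.

**(W3)** Let $Y\ge1$ bound all $1/\pi_i$, all mean durations of steps, and all products of consecutive $\omega_i$. Then $z_X$ is reached in mean time at most $X^2Y^3$.

### S5.2. Plain paths

Call a plain path *won* if its middle half is of type $A$.

**Lemma S2.** *Consider a path of $L\ge80$ nodes of degree two.*

*(a) If the outside neighbour of its first node is of type $A$, the path is won at some time before $L^2$ with probability at least $L^{-C}$.*

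*(b) If the path is won, its midpoint acquires a $B$ neighbour within time $t\ge1$ with probability at most $Ct\,e^{-sL/4}$.*

*Proof.* (a) We may take $s=0$. With probability at least $c$, the first 60 nodes are of type $A$ after one unit of time.

The ends of an interval of at least two mutants move as independent symmetric random walks. Suppose the mutants cover positions $[\lambda,3\lambda]$ with $10\le\lambda\le L/8$. With probability at least $c$, within time $\lambda^2$ the right end reaches $6\lambda$ without dropping below $5\lambda/2$, while the left end remains below $2\lambda$. The mutants then cover $[2\lambda,6\lambda]$.

Starting from a suitable $\lambda\in[10,20)$, fewer than $\log_2L$ such doublings lead to $\lambda=L/4$.

(b) On either side, the distance from the midpoint to the end of the mutant interval dominates a walk with odds $e^{-s}$ of moving inwards. This walk starts at $L/4-2$ or more. It hits zero before the end of the path with probability at most $Ce^{-sL/4}$. The same bound holds after each departure from the end, and departures occur at rate at most one. ∎

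## S6. The amplifier for $q>1$

We choose $K_1,K_2,K_3,K_4$ large in this order. We then take $\sigma$ small enough for all that follows. In particular $2L\le\sigma^{-2}$.

### S6.1. Leaving a peak

**Lemma S3.** *A single mutant at a peak of $U(\sigma)$ wins the path of that unit within time $\sigma^{-C}$, with probability at least $c$.*

*Proof.* With probability at least $c$, after one unit of time the mutants occupy the peak and have reached the second hub on both sides. Start from such a state and freeze the peak.

In any time window of length $\sigma^{-5}$, consider the following three events in succession. The front completes a stay at the hub next to the exit, by (W1). The exit switches during this stay, which has probability at least $c\sigma^q$. The path is then won, by Lemma S2(a).

Together these have probability at least $\sigma^{C_0}$, whatever the past, where $C_0$ does not depend on the $K_i$. The path is therefore won by time $t_1=\sigma^{-C_0-6}$ with probability at least $5/6$.

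By (W2), the peak acquires a $B$ neighbour before $t_1$ with probability at most $2(3^{-2}+Ct_13^{-n_1})$. This is below $1/3$ when $K_1$ is large. Outside this event the freezing has no effect. ∎

### S6.2. Crossing a block

We regard a whole block as a single step, from the entrance to the exit.

**Lemma S4.** *There is a constant $C_1$, depending on $K_1$ and $K_2$ but not on $K_3$ or $K_4$, such that this step, with time limit $\sigma^{-C_1}$, succeeds with probability at least $\sigma^{C_1}$.*

*Proof.* Freeze the entrance. Treat each strand as a stretch whose stations are the entrance, the hubs and the peak.

From any station, the walk reaches the last hub within time $Cn_2$ with probability at least $e^{-Cn_1}$. To see this, use (W1) on the first chain, require $O(n_1)$ consecutive successes to pass the peak, and use (W1) and (W2) on the last chain. Hence, for $t_*=e^{C'n_1}$ with $C'$ large, the last hub is reached by time $t_*$ except with probability $\sigma^3$.

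Let $I_1,I_2$ be consecutive time intervals of length $Cn_2$, starting at $t_*$. Choose $K_2$ so large that $t_*2^{-n_2}\le\sigma^3$. By (W1) and (W2), with probability at least $1-C\sigma^3$ the walk on a given strand has both of the following properties.

1. It reaches the bottom of the first chain by time $Cn_2$, and does not then return to the entrance before $2t_*$.
2. It reaches the last hub by time $t_*$, does not then return to the peak before $2t_*$, and completes a stay in each of $I_1$ and $I_2$.

These properties hold on all $M$ strands with probability at least $1/2$. They do not involve the clocks of the entrance or the exit.

Conditionally on the strands, require three further events. The entrance has no death ring before time $Cn_2$. The exit has no death ring in $I_1\cup I_2$. The exit has a birth ring with mark below $c_0(M+1)^{-q}$ during the stay of the first strand in $I_1$. These have joint probability at least $c\sigma^qe^{-Cn_2}$.

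On all these events the entrance never switches, since after time $Cn_2$ it has only $A$ neighbours. The exit is of type $A$ throughout $I_2$. Each strand becomes entirely $A$ during $I_2$, and remains so because both of its end nodes are $A$. At the end of $I_2$ the whole block is of type $A$. ∎

The product of the odds of failure along one unit is at most $C\,3^{-n_3}\sigma^{-q-C_1}$. We choose $K_3$ so that this is at most one.

Now take a stretch made of plain paths and units, and suppose that $Z$ bounds both its number of nodes and the inverse scales of its units. Any run of consecutive steps meets at most two incomplete units. By (W3),
$$\text{the mean time for the front to cross the stretch is at most }Z^{C_2},\tag{S6}$$
where $C_2$ does not depend on $K_4$.

### S6.3. The ring

Take $K_4$ so large that a unit has at most $2L$ nodes, and also $K_4>4(4C_2+2)$. Put $\sigma_i=\sigma^{2^i}$ and $U_i=U(\sigma_i)$, and write $|\cdot|$ for the number of nodes.

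Let $\Sigma_0=U_0$. For $i\ge1$, let $\Sigma_i$ consist of $\lceil(i+1)^2|U_i|/|\Sigma_{i-1}|\rceil$ copies of $\Sigma_{i-1}$ in series, followed by one copy of $U_i$. By induction $|\Sigma_{i-1}|\le\sigma_i^{-1}\le|U_i|$, and for $i\ge1$
$$(i+1)^2+1\le\frac{|\Sigma_i|}{|U_i|}\le(i+1)^2+2,\qquad|\Sigma_i|\le\sigma_i^{-2}.$$

Given $N\ge\sigma^{-2}$, define $J$ by $\sigma_J^{-2}\le N<\sigma_J^{-4}$. Place $\lfloor N/|\Sigma_J|\rfloor$ copies of $\Sigma_J$ in a ring, and use the remaining nodes as a further plain path in the ring. Call this graph $G_N(\sigma)$.

It is built from series and parallel connections and pendant leaves, so it is planar. A link has $m+mW$ nodes and $m+2mW$ edges, and counting the remaining pieces shows that there are at most $2N$ edges.

Since $\sum_i(i+1)^{-2}$ converges, for each $j\le J$ the peaks of the copies of $U_j$ make up a fraction at least
$$\frac{c}{(j+1)^2\ln(1/\sigma_j)}\tag{S7}$$
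of all nodes.

**Lemma S5.** *Let $j\le J$ and $\sigma_j\le s\le1$. A mutant at a peak of a copy of $U_j$ fixates within time $N^C$ with probability at least $c$.*

*Proof.* By Lemma S3 it wins the path of its unit with probability at least $c$.

Suppose that the path of some copy of $U_i$ is won, with $j\le i\le J$. Freeze its midpoint. If $i<J$, consider the stretch from there to the end of the surrounding copy of $\Sigma_{i+1}$. If $i=J$, consider the stretch going once around the ring. In both cases Eq. (S6) applies with $Z=\sigma_i^{-4}$.

By Markov's inequality, the front crosses this stretch within time $t=\sigma_i^{-4C_2-1}$, except with probability $\sigma_i$. Since $s\ge\sigma_i$, Lemma S2(b) shows that the freezing matters before time $t$ with probability at most $Ct\,\sigma_i^{K_4/4}\le\sigma_i$.

Except with probability $2\sigma_i$, the mutants thus win the path of a copy of $U_{i+1}$, or fixate if $i=J$. The failure probabilities sum to less than $1/2$. The times sum to at most $N^C$, because $\sigma_J^{-1}\le N$. ∎

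### S6.4. Completion of the proof of Theorem 3

For the lower bound on $\phi_{\max}$, take $G_N(s)$ and $j=0$ in Eq. (S7) and Lemma S5. The other three bounds in part (a) were proved in Sec. S3.

For part (b), take $G_N=G_N(s_0)$, and let $j$ be the least index with $\sigma_j\le s$. Then $\sigma_j\ge s^2$, so $N\ge s^{-4}$ ensures $j\le J$. Moreover $\ln(1/\sigma_j)\le2\ln(1/s)$ and $j+1\le C\ln\ln(1/s)$. Equation (3) follows. ∎

## S7. Proof of Theorem 5

### S7.1. Part (a)

The lower bound follows from Theorem 1 and monotonicity in $s$.

For the upper bound we may assume that $N$ is large. Take the longest chain with at most $N$ nodes, built from Proposition 4 at the given $s$. Attach the bounded number of remaining nodes to its top hub as a path.

Apply the front walk to type $B$. The attached path remains of type $B$ as long as the top hub does, so no freezing is needed. If the mutant lies beyond the $i$-th hub, then $B$ has reached that hub. By (W2) it reaches the bottom before losing the top hub, except with probability $3^{-i}$, and the mutant is then extinct. Thus $\sum_x\phi_x\le C+C\sum_i3^{-i}\le C$. ∎

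### S7.2. Part (b)

Put $\lambda_x=\sum_{y\sim x}d_y^{-q}$. A mutant at $x$ dies before reproducing with probability $1/(1+e^s\lambda_x)$. The average of $\lambda_x$ is $N^{-1}\sum_yd_y^{1-q}\le N^{1-q}$. As in the first-step argument of [8], Jensen's inequality gives
$$1-\phi(G)\ge\frac1{1+e^sN^{1-q}} .$$
On the complete graph, Eq. (S3) reduces to the formula of [10],
$$\frac1\phi=\sum_{k=0}^{N-1}\binom{N-1}k^{q-1}e^{-sk}=1+e^{-s}(N-1)^{q-1}+O(N^{2q-2}).$$
The two expressions give the same leading term for $1-\phi$. ∎

### S7.3. Part (c)

Fix $\alpha$ with $1<\alpha<2/(1+q)$, and put
$$n=\lceil(\ln N)^\alpha\rceil,\qquad k=\lceil n^{(1+q)/2}\rceil,\qquad L=\lceil(\ln N)^{(1+\alpha)/2}\rceil .$$
Then $k\ln n\ll\ln N\ll L\ll n$.

A block is now a complete bipartite graph with $k$ *centres* and $n$ *satellites*. Two of the centres serve as entrance and exit. Alternate blocks and plain paths of length $L$ around a ring, and add the leftover nodes to one path. The mutant starts in a block with probability tending to one.

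*The mutant persists in its block.* Put $h=\lfloor(kn^{-q})^{1/2}\rfloor$, which grows like a power of $n$. While the block contains between $1$ and $h$ mutants, their number falls at rate at most $h$. It rises at rate at least $c\min(kn^{-q},nk^{-q})\ge ch^2$.

It therefore reaches $h$ before zero with probability tending to one. From then on it hits zero within time $t$ with probability at most $th\,2^{1-h}$. Mutants thus persist in the block for any fixed power of $n$, with probability tending to one.

*The next path is won.* Every node of the block is within distance two of the exit. By Lemma S2(a), in any window of length $Cn^2$ which begins with a mutant in the block, the following path is won with probability at least $n^{-C}$. It is therefore won within a time polynomial in $n$, with probability tending to one.

*The ring is crossed.* The step across a block succeeds if the following events occur. No centre has a death ring for a time $C\ln n$. One satellite becomes $A$ in the first unit of time and remains so during the second. All other centres become $A$ during the second unit. All satellites then follow within time $C\ln n$. This has probability at least $e^{-Ck\ln n}=N^{-o(1)}$.

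Each path contributes odds at most $e^{-s(L-1)}$, which outweighs the odds of entering, crossing and leaving a block. Hence (W3) applies with $Y=N^{o(1)}$. With the midpoint of the won path frozen, the front goes around the ring in mean time at most $N^{2+o(1)}$. By Lemma S2(b), the freezing matters before time $N^3$ with probability at most $CN^3e^{-sL/4}$, which tends to zero. ∎
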